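\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}

\title{Asymptotically Optimal Parallel Givens Schedules\\
For All Regressions On One Generic QR Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scoring all Gaussian networks on $m$ variables calls for the regression of each variable on every subset of the others. Alipourfard and Gao obtain these regressions from one triangular factor by $2^m-m-1$ Givens rotations, each of which must wait for its predecessor. In this paper, we determine how much time can be saved by rotating disjoint pairs of rows of that factor simultaneously. Suppose that a round holds at most $p$ rotations, and that every set of $k$ columns must at some time be confined to $k$ rows. We show that, for generic data, the least number of rounds is
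\[
(1+o(1))\max\left\{\frac{2^m}{p},\ 2\binom{m}{\lfloor m/2\rfloor}\right\}
\]
as $m\to\infty$, uniformly in $p$. Thus the speedup is asymptotically $p$ up to $p=\sqrt{\pi m/8}$, and stops there. The upper bound holds for all data of full rank and uses only $(1+o(1))2^m$ adjacent column transpositions. Its schedule is independent of the data and is shown to exist by a probabilistic argument. The lower bound allows arbitrary row pairs, arbitrary angles, and intermediate matrices that are not triangular.
\end{abstract}

\section{Introduction}
Exact score based learning of a Bayesian network starts from a table with one score for each child and parent-set pair. For Gaussian networks the scores come from regressions. A QR decomposition (QRD) of the data supplies all regressions whose parent-set is a prefix of the column order. Alipourfard and Gao \cite{AG} make every subset of the $m$ variables a prefix by $2^m-m-1$ adjacent column transpositions, each followed by one Givens rotation, and show that no shorter sequence of this kind exists.

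A rotation occupies only two rows. One factor therefore has room for $\lfloor m/2\rfloor$ rotations at a time, and the number of rotations does not settle the runtime. In this paper, we find asymptotically how much of this room can be used. Write
\[
W_m=\binom{m}{\lfloor m/2\rfloor}=\bigl(1+O(1/m)\bigr)\sqrt{\frac{2}{\pi m}}\;2^m .
\]
We construct a schedule with $(1+o(1))2^m$ rotations that takes $(2+o(1))W_m$ rounds. When a round is limited to $p$ rotations, it takes $(1+o(1))\max\{2^m/p,\,2W_m\}$ rounds (Theorem~\ref{thm:upper}). We then prove a matching lower bound for generic data. It applies to every schedule of Givens rotations on one factor that confines each set of $k$ columns to $k$ rows at some time (Theorem~\ref{thm:lower}).

We count rotations and rounds only. The costs of generating and storing the schedule, and of reading off the regressions, are not included. The upper bound is asymptotic, and we claim no gain at practical values of $m$.

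\subsection{Previous Work}
Moving between regression models by Givens rotations goes back to Clarke \cite{Clarke} and to Smith and Bremner \cite{SB}. The closest work to ours is \cite{AG}, whose sequence of transposition indexes is given by $\Upsilon(2)=[1]$ and the concatenation
\[
\Upsilon(m)=\Upsilon(m-1):[m-1,\dots,1]:[\,i+1\mid i\in\Upsilon(m-1)\,].
\]
By induction, $\Upsilon(m)$ starts with $1$, ends with $m-1$, and has consecutive entries that differ by one. Every rotation thus shares a row with the next, and the sequence takes $2^m-m-1$ rounds. The parallel version in \cite{AG} gives each processor a matrix of its own, as do the parallel dropping column algorithms of Gatu and Kontoghiorghes \cite{GK}. We know of no earlier schedule with $o(2^m)$ rounds on a single factor. Elimination methods on the cross-product matrix, such as those of Furnival and Wilson \cite{FW}, lie outside our model.

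Counting rounds of disjoint rotations is classical for the computation of one QRD \cite{SK,CMR}. Sequences of rounds of adjacent transpositions are also called tangles, and their height has been studied when the list of swaps is prescribed \cite{Firman}.

Two combinatorial results give counts similar to ours for less constrained moves. Bultena and Ruskey \cite{BR} showed that the fewest vertices in a monotone Venn diagram of $m$ curves is $W_m$; there, one vertex may reorder many curves (see also \cite{BGMV}). For odd $m$, M\"utze \cite{Mutze} showed that the $2W_m$ sets of the two middle sizes can be listed by adding or deleting one element at a time. In our problem that element must already stand in the neighboring column, and all other sizes must be served concurrently.

Our construction borrows the partition of the Boolean lattice into products of symmetric chains \cite{BTK}, a device that Lipski \cite{Lipski} used for a related covering problem. It also uses the motion of odd-even transposition sorting and the wrap-around idea of McNaughton \cite{McN}.

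\subsection{Givens Rotations}
A Givens rotation replaces two rows $x,y$ of a matrix by $x\cos\varphi+y\sin\varphi$ and $-x\sin\varphi+y\cos\varphi$. A \emph{round} is a set of rotations on pairwise disjoint pairs of rows. A \emph{schedule} is a sequence of rounds applied to the $m\times m$ triangular factor $R$ of the data. We assume throughout that $R$ is nonsingular. Permuting rows or columns is free, and columns keep the names of their variables.

\subsection{Retriangularization in Rounds}
Following \cite{AG}, let $\mathrm{GRC}_i$ exchange columns $i$ and $i+1$ of a triangular factor and restore triangular form by rotating rows $i$ and $i+1$. Exchanging several disjoint adjacent pairs of columns leaves a block triangular matrix with a $2\times2$ diagonal block for each pair. Each block determines its own angle. Hence GRC operations whose indexes differ pairwise by at least two form one round. A \emph{GRC schedule} consists of such rounds, and is specified by its indexes alone.

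\section{Problem Definition}
We begin with four variables. The sequence $\Upsilon(4)$ takes eleven rounds. The following schedule also has eleven rotations, but takes nine rounds.
\[
\begin{array}{ccl}
\text{Indexes}&\text{Order}&\text{New parent-sets}\\ \hline
 &[A,B,C,D]&A,\ AB,\ ABC\\
2&[A,C,B,D]&AC\\
1,3&[C,A,D,B]&C,\ ACD\\
2&[C,D,A,B]&CD\\
1&[D,C,A,B]&D\\
2&[D,A,C,B]&AD\\
3&[D,A,B,C]&ABD\\
2&[D,B,A,C]&BD\\
1,3&[B,D,C,A]&B,\ BCD\\
2&[B,C,D,A]&BC
\end{array}
\]
The saving comes from working on parent-sets of different sizes together.

In general, call a set $S$ of variables \emph{exposed} if its columns in the current matrix vanish outside some $|S|$ rows. The residual sum of squares of any child on $S$ is then the squared norm of the child's column in the remaining rows. Every prefix of a triangular factor is exposed. A schedule is \emph{complete} if every set is exposed initially or after some round. Our problem is to find $D_p(R)$, the least number of rounds in a complete schedule with at most $p$ rotations per round.

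Below, $\eps=m^{-1/10}\log m$, logarithms are natural, and all implied constants are absolute.

\section{A Stacking Algorithm Using Givens Rotations}
\begin{theorem}\label{thm:upper}
For all sufficiently large $m$ and every integer $p\ge1$, there is a GRC schedule in which every set of variables occurs as a prefix, with at most $p$ rotations per round, at most $(1+O(\eps))2^m$ rotations in total, and at most
\[
(1+O(\eps))\max\{2^m/p,\ 2W_m\}
\]
rounds.
\end{theorem}

We will cover almost all sets by tasks that run for a long time on a short run of columns. Tasks whose intervals of sets lie one above another can share a column order and run together. To arrange all the tasks into few such stacks, we reserve some variables as labels and shuffle the other variables independently under each label.

Reserve $s=\lceil m^{0.9}\rceil$ \emph{label variables}, call the other $n=m-s$ the \emph{main variables}, and put
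\begin{gather*}
W=W_n,\qquad w=\lceil m^{0.3}\rceil,\qquad V=w^7,\qquad \tau=2w^7+45w^6,\\
h=2\lceil m^{0.4}\rceil,\qquad H=h+64w,\qquad
J=2\left\lceil \frac{\sqrt m\log m}{H}\right\rceil,\qquad K=\lceil m^{0.1}\rceil .
\end{gather*}
Then $H$ is even, $J=\Theta(m^{0.1}\log m)$, and
\begin{equation}\label{eq:par}
2^sW=(1+O(\eps))W_m,\quad H=(1+O(\eps))h,\quad \tau=(2+O(\eps))V,\quad m^2=O(\eps V).
\end{equation}

We use the following form of the symmetric chain theorem \cite{BTK}: the subsets of a $k$-set can be partitioned into $W_k$ chains, in each of which consecutive sets differ by one element. Split a set of variables into $d$ blocks, as equal as possible, and partition the subsets of each block in this way. A choice of one chain per block is a \emph{grid}; its members are the unions of one set from each chosen chain. The grids partition all subsets. Recording the size of a member in each block identifies a grid with a box in $\Z^d$.

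\subsection{Covering Sets by Tasks}
A \emph{task} consists of sets $X\subseteq Y$ of main variables with $|Y\setminus X|\le H$, a starting order of $Y\setminus X$, and a program of $\tau$ rounds of disjoint adjacent transpositions on that order. We call $X$ its \emph{bottom} and $Y$ its \emph{top}. It \emph{covers} every set $X\cup F$ such that $F$ is a prefix of an order reached by the program. Each of its rounds has at most $H/2$ transpositions. A task is \emph{idle} if all its rounds are empty.

\begin{lemma}\label{lem:tasks}
There is $\delta=O(m^{-0.1})$ such that, for every $0\le r\le n$, the sets of main variables with size in $[r,r+h)$ are covered by at most $\bigl(\binom nr+\delta W\bigr)/V$ tasks. Their bottoms have size at least $r-32w$ and their tops have size at most $r+h+32w$. No set is the bottom of more than $m^8$ of them, or the top of more than $m^8$ of them.
\end{lemma}

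\begin{proof}
We first partition $\Z^8$ into chains. Let $(a,i)$ denote the \emph{step} that raises coordinate $a$ from $i-1$ to $i$. For
$\theta=(u,\alpha_1,\alpha_2,\alpha_3,\beta_1,\beta_2,\beta_3)\in\Z^7$,
define $\alpha_4,\beta_4$ by $\sum_{a=1}^4\alpha_a=\sum_{a=1}^4\beta_a=0$. For $1\le a\le4$, give the steps the positions
\begin{align*}
\mathrm{pos}_\theta(a,i)&=8(i-1-\alpha_a)+2a-2u-1,\\
\mathrm{pos}_\theta(4+a,i)&=8(i-1-\beta_a)+2a+2u .
\end{align*}
Each integer is the position of exactly one step. Taking all steps with position at most $\rho$ leads to the point
\[
x(\theta,\rho)=\bigl(\alpha+\sigma(\lceil\rho/2\rceil+u),\ \beta+\sigma(\lfloor\rho/2\rfloor-u)\bigr),
\qquad \sigma(j)_a=\left\lfloor\frac{j+4-a}{4}\right\rfloor .
\]
The four coordinates of $\sigma(j)$ sum to $j$. Hence $(\theta,\rho)\mapsto x(\theta,\rho)$ is a bijection onto $\Z^8$: the sum of all coordinates determines $\rho$, the sum of the first four then determines $u$, and these determine $\alpha$ and $\beta$.

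Next, take any finite set of steps, ordered by position, and change one entry of $\theta$ by $\pm1$. Let each step move at constant speed to its new position during the time interval $[0,1]$.
\begin{itemize}
\item If $u$ changes, the steps at odd positions and those at even positions move in opposite directions at speed $2$. They meet only in pairs, at times $1/4$ and $3/4$. The reordering takes two rounds.
\item If another entry changes, the velocities lie in $\{-8,0,8\}$. Meetings occur only at the times $1/16,\dots,15/16$. At most three steps meet at one point. They are consecutive just before the meeting and reversed just after it, which takes at most three rounds. The reordering takes at most $45$ rounds.
\end{itemize}
For $\theta_0\in w\Z^7$, traverse the cube $\theta_0+\{0,\dots,w-1\}^7$ by unit moves in reflected lexicographic order, with $u$ changing fastest. Only $w^6-1$ moves change an entry other than $u$. So all the corresponding orders are reached within $\tau$ rounds.

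The \emph{tube} of $\theta_0$ is the set of points $x(\theta,\rho)$ with $\theta$ in this cube and $r\le\rho<r+h$. The tubes partition the points with coordinate sum in $[r,r+h)$, and each has $V$ points with sum $r$. Every coordinate of $x(\theta,\rho)$ is within $4w$ of that of $x(\theta_0,\rho)$. The tube therefore lies in the box with corners
\[
x(\theta_0,r)-4w\one\qquad\text{and}\qquad x(\theta_0,r+h)+4w\one ,
\]
where $\one$ is the all-ones vector. The coordinate sums of these corners are $r-32w$ and $r+h+32w$, which differ by $H$.

Form the grids of the main variables with $d=8$. For each grid $\Gamma$ and each tube meeting it, intersect $\Gamma$ with the box above. The lowest and highest corners of the intersection represent sets $X\subseteq Y$, and the steps between them represent the variables of $Y\setminus X$. Applying our traversal to these steps gives a task that covers all points of the tube in $\Gamma$. Tasks with a common bottom, or a common top, come from one grid. A grid has at most $m^8$ points, so it meets at most $m^8$ tubes.

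It remains to count the tasks. If a tube meets $\Gamma$, its $V$ points with sum $r$ lie in the box obtained by extending $\Gamma$ by $H$ on every side. Let block $a$ have $n_a$ variables. Let $f_a(i)$ count its chains whose range of sizes, extended by $H$ at both ends, contains $i$. The number of tasks is then at most $(f_1*\dots*f_8)(r)/V$, where $*$ is convolution. With $b_a(i)=\binom{n_a}{i}$ we have
\[
b_a\le f_a\le W_{n_a},\qquad \|f_a-b_a\|_1=2HW_{n_a},\qquad \|f_a\|_1=O(2^{n_a}).
\]
Replace the $f_a$ by the $b_a$ one at a time. In each resulting difference, bound one factor other than $f_a-b_a$ by its maximum, and the other seven by their sums. Each difference is $O(H2^n/m)=O(m^{-0.1}W)$. Finally, $(b_1*\dots*b_8)(r)=\binom nr$.
\end{proof}

Let $I$ consist of the $JH$ consecutive integers starting at $\lfloor n/2\rfloor-JH/2$, and put
\[
N=\left\lceil\frac{(1+\delta)W}{VK}\right\rceil .
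\]
A \emph{batch at $r\in I$} is a list of exactly $N$ tasks with two properties. First, all bottoms have size $r-32w$ and all tops have size $r-32w+H$. Second, a set of size $\rho$ is the bottom or top of at most $m^{12}N/\binom n\rho$ of the tasks.

\begin{lemma}\label{lem:batches}
For each $r\in I$ there is a batch of idle tasks at $r$. Moreover, the sets of main variables with size in $[r,r+h)$ are covered by $k_r$ batches at $r$, where
\[
k_r\le K\qquad\text{and}\qquad k_r\le K\tbinom nr/W+K\delta+1 .
\]
\end{lemma}

\begin{proof}
Send a flow of value $W$ from the empty set to the set of all main variables, spread uniformly over the maximal chains. A set of size $\rho$ carries $W/\binom n\rho\ge1$ units. A feasible flow problem with integer lower and upper capacities has an integer solution \cite{FF}. Take the floor and ceiling of these amounts as vertex capacities, and decompose an integer solution into paths. This gives a list of $W$ maximal chains such that each set of size $\rho$ is on at least one and at most $2W/\binom n\rho$ of them.

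For each task of Lemma~\ref{lem:tasks}, lower its bottom to size $r-32w$ along a listed chain, and raise its top to size $r-32w+H$ along a listed chain. Put the variables removed from the bottom at the front of the starting order and those added to the top at the end, and never move them. The task still covers the sets it covered before.

Split the tasks into as few lists of at most $N$ as possible. Both bounds on $k_r$ follow from Lemma~\ref{lem:tasks}. Fill each list to length $N$ with idle tasks, each having its bottom and top on one listed chain. As $N\le W$, no chain need be used twice in a list. Filling an empty list gives the idle batch.

A listed chain contains $n+1$ sets, so it accounts for at most $(n+1)m^8+1\le m^9$ bottoms in a list, and equally few tops. A set of size $\rho$ thus occurs at most $2m^9W/\binom n\rho$ times. This suffices, because $W\le NVK$ and $2m^9VK=O(m^{11.2})$.
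\end{proof}

We call these $k_r$ batches the \emph{working} batches at $r$.

\subsection{Arranging Labels in Towers}
Put $g=\lceil m^{1/4}\rceil$ and $G=g^{56}\ge m^{14}$. Form the grids of the label variables with $d=56$. For such a grid $\Lambda$ and any $y\in\Z^{56}$, let $\lambda(\Lambda,y)$ be the set represented by the point of $\Lambda$ nearest to $y$. This set is nondecreasing in each coordinate of $y$.

For $z\in\Z^{56}$, \emph{cube $z$} is the set $gz+\{0,\dots,g-1\}^{56}$. It has $G$ points, all of them coordinatewise below every point of cube $z+\one$. A \emph{cell} is a triple $(\Lambda,z,r)$ with
\[
r\in I,\qquad r\equiv Hz_1\pmod h .
\]
The congruence is preserved by $(z,r)\mapsto(z+\one,r+H)$. Hence the cells are partitioned into \emph{towers}
\[
(\Lambda,\ z+j\one,\ r_j),\qquad r_j=r_0+jH,\qquad 0\le j<J,
\]
where $r_0$ is among the first $H$ members of $I$. Keep only the towers that contain a cell whose cube meets $\Lambda$.

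All cubes of a kept tower lie in $\Lambda$ extended by $Jg$ on every side. If the label blocks have sizes $s_a$, the extended grids have altogether
\[
\prod_{a=1}^{56}\bigl(2^{s_a}+2JgW_{s_a}\bigr)=\bigl(1+O(Jg/\sqrt s)\bigr)2^s=(1+O(\eps))2^s
\]
points. A pair $(\Lambda,z)$ belongs to at most $JH/h+1$ cells, and a tower has $J$ cells. Therefore
\begin{equation}\label{eq:towers}
\#\{\text{kept towers}\}\le(1+O(\eps))\,2^s/G .
\end{equation}

In each kept tower, list the working batches at $r_0$, then those at $r_1$, and so on. Color them cyclically with $K$ colors. Since $k_{r_j}\le K$, the batches of one cell get different colors. Give each cell an idle batch for every color it lacks.

By unimodality of the binomial coefficients,
\[
\sum_{j=0}^{J-1}\binom n{r_j}\le W+\sum_{j=0}^{J-2}\min\left\{\binom n{r_j},\binom n{r_{j+1}}\right\}\le W+\frac{2^n}{H}.
\]
Each color is used by at most $\lceil\sum_jk_{r_j}/K\rceil$ working batches of the tower. By Lemma~\ref{lem:batches}, this is at most
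\begin{equation}\label{eq:B}
B:=\left\lceil\frac{2^n}{HW}+1+J\Bigl(\delta+\frac1K\Bigr)\right\rceil=(1+O(\eps))\frac{2^m}{HW_m}.
\end{equation}
Here we used $2^n/(HW)=\Theta(m^{0.1})$ and $J(\delta+1/K)=O(\log m)$.

For each pair $(\Lambda,y)$, choose an independent uniform permutation $\pi_{\Lambda,y}$ of the main variables. For each cell $(\Lambda,z,r)$ of a kept tower and each $y$ in cube $z$, make a copy of all $K$ batches of the cell. Rename the variables of the copy by $\pi_{\Lambda,y}$, and attach the label $\lambda(\Lambda,y)$ to its tasks. A task with label $\lambda$ is said to cover $Z\cup\lambda$ if, without the label, it covers $Z$.

These \emph{labeled tasks} cover almost all sets, whichever permutations are chosen. Indeed, consider $Z\cup\lambda$, with $Z$ main and $\lambda$ a set of label variables. Then $\lambda$ is a point $y$ of some grid $\Lambda$, and $y$ lies in some cube $z$. If $\bigl||Z|-n/2\bigr|\le\frac12\sqrt m\log m$, there is a cell $(\Lambda,z,r)$ with $r\le|Z|<r+h$. Its tower is kept and its working batches cover $\pi_{\Lambda,y}^{-1}(Z)$, so $Z\cup\lambda$ is covered. By Hoeffding's inequality, at most
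\begin{equation}\label{eq:tail}
2^{m+1}\exp\bigl(-\tfrac12\log^2m\bigr)
\end{equation}
sets remain uncovered.

\subsection{Forming the Stacks}
A \emph{stack} is a sequence of labeled tasks in which the top of each task is the bottom of the next, each label is contained in the next, and at most $B$ tasks are not idle.

\begin{lemma}\label{lem:stacks}
For some choice of the permutations, the labeled tasks can be partitioned into at most $(1+O(\eps))W_m/V$ stacks.
\end{lemma}

\begin{proof}
Fix a kept tower and a color. Regard each of their labeled tasks as an edge from its bottom to its top. This gives a layered multigraph. Its layer $j$, for $0\le j\le J$, consists of the sets of size $\rho_j=r_0-32w+jH$, and there are $GN$ edges between consecutive layers. Every directed path is a stack: the labels increase because the cubes do, and \eqref{eq:B} bounds the number of tasks that are not idle.

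At each vertex $Z$, pair as many incoming edges with outgoing edges as possible. This partitions the edges into
\[
\sum_Z\max\{d^+(Z)-d^-(Z),\,0\}
\]
paths, where $d^+$ and $d^-$ are the outdegree and indegree. Layer $0$ contributes $GN$, and layer $J$ contributes nothing.

Let $Z$ be in layer $j$ with $0<j<J$, and put $\mu=N/\binom n{\rho_j}$. The outdegree of $Z$ is a sum of $G$ independent variables, one for each point of the cube of cell $j$. Each has mean $\mu$, since the permutation is uniform. Each lies in $[0,m^{12}\mu]$, by the definition of a batch. Thus
\[
\operatorname{Var}d^+(Z)\le Gm^{12}\mu^2\le(G\mu/m)^2 .
\]
The indegree has the same mean $G\mu$ and obeys the same variance bound. Hence $\mathbb E|d^+(Z)-d^-(Z)|\le2G\mu/m$, and layer $j$ contributes at most $2GN/m$ in expectation.

The expected number of paths is therefore at most $GN(1+2J/m)$. Summing over colors and kept towers, and using \eqref{eq:par} and \eqref{eq:towers}, gives at most
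\[
(1+O(\eps))2^sKN=(1+O(\eps))W_m/V .
\]
Some choice of the permutations does no worse than the expectation.
\end{proof}

\subsection{Running the Stacks}
Consider a stack whose $j$th task has bottom $X_j$, top $X_{j+1}$ and label $\lambda_j$. Order the columns as
\begin{equation}\label{eq:order}
[\,X_1,\ \lambda_1,\ X_2\setminus X_1,\ \lambda_2\setminus\lambda_1,\ X_3\setminus X_2,\ \lambda_3\setminus\lambda_2,\ \dots\,],
\end{equation}
with each $X_{j+1}\setminus X_j$ in the starting order of its task and all unused variables last. Task $j$ acts on its own run of columns, which is preceded by exactly the variables $X_j\cup\lambda_j$. So every set it covers becomes a prefix, regardless of the progress of the other tasks.

Discard the idle programs, and add empty ones until there are exactly $B$. Give every round of every program $H/2$ slots, each holding at most one transposition. List the slots by round number, and within a round number by program. Between slots from different rounds of one program there are at least $(B-1)H/2$ other slots. Hence any
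\[
p'=\min\{p,\ (B-1)H/2\}
\]
consecutive slots hold disjoint transpositions. If we perform $p'$ slots at a time, each program also finishes one of its rounds before beginning the next. Algorithm~\ref{alg} therefore makes every set a prefix.

\begin{algorithm}[ht]
\caption{StackedSwaps$(m,p)$}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} the factor $R$, the limit $p$, and the stacks of Lemma~\ref{lem:stacks}
\FOR{each stack}
\STATE reach the order \eqref{eq:order} by at most $m^2$ GRC operations, one per round
\STATE perform its $\tau BH/2$ slots in order, $p'$ per round
\ENDFOR
\FOR{each set covered by no labeled task}
\STATE make it a prefix by at most $m^2$ GRC operations, one per round
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:par} and \eqref{eq:B}, one stack uses at most
\[
m^2+\tau BH/2=(1+O(\eps))\,V2^m/W_m
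\]
rotations. Since $B=\Theta(m^{0.1})$, it takes at most
\[
m^2+1+\tau\max\left\{\frac{BH}{2p},\ \frac{B}{B-1}\right\}
=(1+O(\eps))\,V\max\left\{\frac{2^m}{pW_m},\ 2\right\}
\]
rounds. Multiplying by the bound of Lemma~\ref{lem:stacks} gives the stated totals. By \eqref{eq:tail}, the second loop adds only $O(\eps W_m)$ rotations and rounds.
\end{proof}

\section{Optimality of Stacking Algorithm}
Among GRC schedules, a lower bound is easy to see. Only $\mathrm{GRC}_k$ changes the prefix of size $k$, and it cannot share a round with $\mathrm{GRC}_{k+1}$. In this section we show that, for generic data, arbitrary rotations face the same limit.

Call $R$ \emph{generic} if its entries on and above the diagonal are algebraically independent over $\mathbb Q$. This excludes a set of Lebesgue measure zero.

\begin{theorem}\label{thm:lower}
If $m\ge2$ and $R$ is generic, every complete schedule has at least $2^m-m-1$ rotations and at least $W_{m+1}-2$ rounds. The row pairs and angles may depend on $R$ in any way.
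\end{theorem}

Let $\C_S$ be the span of the columns of $R$ in $S$, and let $P_S$ be the orthogonal projection onto $\C_S$. After $t$ rounds the matrix is $Q_t^{\top}R$, up to column order, with $Q_t$ orthogonal. Call the columns of $Q_t$ the \emph{frame} at time $t$. A rotation replaces two frame vectors by another orthonormal basis of their plane. A set $S$ is exposed exactly when $\C_S$ is spanned by frame vectors, that is, when every frame vector is an eigenvector of $P_S$.

\begin{lemma}\label{lem:generic}
For generic $R$, the following hold.
\begin{enumerate}
\item[(i)] The matrices $P_S$, $S\ne\emptyset$, are linearly independent over $\mathbb Q$.
\item[(ii)] If neither of $S,U$ contains the other, then $P_S$ and $P_U$ do not commute. In particular, the sets exposed at one time form a chain.
\item[(iii)] Let $T=S\cup\{x\}$ with $x\notin S$, and suppose $S\not\subseteq U$ and $U\not\subseteq T$. Then both $P_SP_U(P_T-P_S)$ and $(\mathrm{Id}-P_T)P_U(P_T-P_S)$ are nonzero.
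\end{enumerate}
\end{lemma}

\begin{proof}
The entries of $P_S$ are rational functions of $R$ over $\mathbb Q$, defined whenever $R$ is nonsingular. A polynomial identity over $\mathbb Q$ among the $P_S$ that holds for one generic $R$ therefore holds for every nonsingular triangular $R$. By orthogonal conjugation, it holds when the columns are any basis $a_1,\dots,a_m$ of $\mathbb R^m$. In the bases below, $a_i$ is the unit vector $e_i$ unless stated otherwise.

(i) Suppose $\sum c_SP_S=0$ is a nontrivial rational relation. The projection for the full set is the identity, so some proper nonempty $S$ has $c_S\ne0$. Take $S$ maximal among such proper sets, and take $j\notin S$. For $F\subseteq S$, use the basis with $a_i=e_i+e_j$ for $i\in F$. Add the resulting relations with signs $(-1)^{|F|}$. The identity matrix cancels. So does $P_U$ whenever $U\not\supseteq S$, because it does not depend on $a_i$ for $i\in S\setminus U$. Only the term of $S$ remains.

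Within the span of the $e_i$, $i\in S\cup\{j\}$, the space $\C_S$ has normal $e_j-\sum_{i\in F}e_i$. Thus $(P_S)_{jj}=1-1/(1+|F|)$, and we obtain the contradiction
\[
0=c_S\sum_{F\subseteq S}(-1)^{|F|}\Bigl(1-\frac1{1+|F|}\Bigr)=-\frac{c_S}{|S|+1}.
\]

(ii) Take $y\in S\setminus U$, $z\in U\setminus S$, and $a_z=e_y+e_z$. On the plane of $e_y$ and $e_z$, the two matrices project onto lines at an angle of $\pi/4$, so they do not commute.

(iii) Take $y\in S\setminus U$ and $z\in U\setminus T$. If $x\notin U$, let $a_z=e_x+e_y+e_z$; then $P_Ue_x=(e_x+e_y+e_z)/3$. If $x\in U$, let $a_x=e_x+e_y$ and $a_z=e_x+e_z$; then $P_Ue_x=(2e_x+e_y+e_z)/3$. In both cases $P_S$ and $P_T$ are the coordinate projections onto $S$ and $T$, and $P_Ue_x$ has nonzero $y$ and $z$ coordinates.
\end{proof}

Since intermediate matrices are arbitrary, one round can newly expose sets of two consecutive sizes. The next lemma shows that the preceding round must then have gained nothing at those sizes.

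\begin{lemma}\label{lem:pair}
Let $R$ be generic, $t\ge1$, and $T=S\cup\{x\}$ with $x\notin S$. Suppose $S$ and $T$ are exposed at time $t$ and neither is exposed at time $t-1$. Then no set of size $|S|$ or $|T|$ is exposed at time $t-1$.
\end{lemma}

\begin{proof}
Suppose $U$ is such a set, so that $U\ne S,T$. We have $P_T-P_S=qq^{\top}$ for a frame vector $q$ at time $t$. Let $E$ be the plane of the rotation in round $t$ that produced $q$, or the line of $q$ if there was none. Then $E$ is spanned by frame vectors at both times, so it is invariant under $P_S$, $P_T$ and $P_U$.

Every frame vector at time $t$ other than $q$ lies in $\C_S$ or is orthogonal to $\C_T$. Hence $E\subseteq\C_T$ or $E\perp\C_S$. Since $P_Uq\in E$, one of the two products in Lemma~\ref{lem:generic}(iii) vanishes. It follows that $U\subset T$ or $U\supset S$.

If $U\subset T$, then $|U|=|S|$ and $P_T-P_U=vv^{\top}$ for a unit vector $v\ne\pm q$. We have $v^{\top}q\ne0$, since otherwise $P_U$ and $P_S$ would commute, contrary to (ii). As $(P_T-P_U)q\in E$, we get $v\in E$, and so $E=\operatorname{span}(q,v)\subseteq\C_T$. Now consider the frame at time $t-1$. Its vectors in $E$ are fixed by $P_T$. Its other vectors are orthogonal to $v$, so $P_T$ agrees with $P_U$ on them. Thus $T$ is exposed at time $t-1$, a contradiction.

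If $U\supset S$, then $|U|=|T|$ and $P_U-P_S=vv^{\top}$ for a unit vector $v\ne\pm q$. Again $v^{\top}q\ne0$, since $P_U$ and $P_T$ do not commute. Hence $E=\operatorname{span}(q,v)\perp\C_S$. At time $t-1$, the frame vectors in $E$ are annihilated by $P_S$, and $P_S$ agrees with $P_U$ on the others. Thus $S$ is exposed at time $t-1$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider the span over $\mathbb Q$ of the matrices $qq^{\top}$, where $q$ ranges over all frame vectors seen so far. Its initial dimension is $m$. A rotation that replaces $q_1,q_2$ by $v_1,v_2$ raises the dimension by at most one, because
\[
v_1v_1^{\top}+v_2v_2^{\top}=q_1q_1^{\top}+q_2q_2^{\top}.
\]
At the end of a complete schedule the span contains every $P_S$. By Lemma~\ref{lem:generic}(i) its dimension is then at least $2^m-1$, which proves the bound on rotations.

Let the schedule have $L$ rounds, and put $k=\lfloor(m-1)/2\rfloor$. Let $\nu_t$ count the sets of size $k$ or $k+1$ that are first exposed at time $t$. By Lemma~\ref{lem:generic}(ii), $\nu_t\le2$, and equality requires two nested sets. If $t\ge1$ and $\nu_t=2$, then $\nu_{t-1}=0$ by Lemma~\ref{lem:pair}. Pair each such $t$ with $t-1$. These pairs are disjoint, and every unpaired time other than $0$ contributes at most one. Therefore
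\[
W_{m+1}=\binom mk+\binom m{k+1}=\sum_{t=0}^{L}\nu_t\le L+2 .\qedhere
\]
\end{proof}

\section{Algorithmic Complexity Analysis}
Since $W_{m+1}=(2+O(1/m))W_m$, the two theorems match.

\begin{corollary}\label{cor:main}
As $m\to\infty$, uniformly over generic $R$ and integers $p\ge1$,
\[
D_p(R)=\bigl(1+O(m^{-1/10}\log m)\bigr)\frac{2^m}{\min\{p,\ \sqrt{\pi m/8}\}} .
\]
\end{corollary}

The gain in rounds costs no extra arithmetic to leading order. Charge $6(m-i+1)$ flops for $\mathrm{GRC}_i$, as in \cite{AG}. In our schedule, exactly $\binom mi-1$ operations at index $i$ produce a prefix set not seen before. Together these cost
\[
\sum_{i=1}^{m-1}6(m-i+1)\left(\binom mi-1\right)=\bigl(3+O(1/m)\bigr)m2^m
\]
flops. The remaining $O(\eps2^m)$ operations cost at most $6m$ flops each. The total is $(3+o(1))m2^m$, the same as for greedy column swapping. Table~\ref{tab} compares the other counts.

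\begin{table}[ht]
\caption{Complete schedules on one factor, with no limit on the number of disjoint rotations per round.}\label{tab}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|}
\hline
 &Rotations&Rounds\\ \hline\hline
Greedy column swapping \cite{AG}&$2^m-m-1$&$2^m-m-1$\\ \hline
\textbf{Stacking}&$(1+o(1))2^m$&$(\sqrt{8/\pi}+o(1))\,2^m/\sqrt m$\\ \hline
Lower bound, generic data&$2^m-m-1$&$(\sqrt{8/\pi}-o(1))\,2^m/\sqrt m$\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Parallelization Over Several Factors}
The speedup within a factor multiplies with the speedup that \cite{AG} obtains from separate factors. Suppose that $c$ factors are processed without communication. Each starts, free of charge, as the triangular factor of the data in a column order of our choice, and each admits at most $p$ rotations per round. Every set must be exposed in some factor.

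\begin{corollary}
For generic $R$ and $c=o(2^m/m)$, the least number of rounds in this setting is
\[
(1+o(1))\max\{2^m/p,\ 2W_m\}/c .
\]
\end{corollary}

\begin{proof}
For the upper bound, cut the schedule of Theorem~\ref{thm:upper} into $c$ consecutive pieces of nearly equal length. Start each factor in the column order at which its piece begins. Rounding is negligible because $W_m/c\to\infty$.

For the lower bound, suppose $L$ rounds suffice. The rational span in the proof of Theorem~\ref{thm:lower}, taken over all factors, starts with dimension at most $cm$. Hence $cpL\ge2^m-1-cm$. The count of rounds did not depend on the initial frame, so applying it to each factor gives $c(L+2)\ge W_{m+1}$. These two inequalities give the claim.
\end{proof}

\section{Conclusion}
In this paper, we determined asymptotically how many rounds of Givens rotations are needed to expose all parent-sets in one generic factor, for every limit on the size of a round. In Section 3 we stacked long tasks on disjoint runs of columns. This divides the number of rounds of greedy column swapping by $(1+o(1))\sqrt{\pi m/8}$ and keeps its flop count to leading order. In Section 4 we showed that, for generic data, no choice of row pairs or angles does asymptotically better.

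Two questions remain open. Our schedule repeats $o(2^m)$ sets, and we do not know whether exactly $2^m-m-1$ rotations fit into $(2+o(1))W_m$ rounds. We also do not know whether an asymptotically optimal schedule can be generated by a recursion as short as the one for $\Upsilon(m)$.

\end{document}
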